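\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the Mistake Bound for Multiclass Classification Under Noisy Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the mistake bound of Agarwal and Manwani for RCNBF, a multiclass learner whose only feedback is a randomly flipped bit reporting whether its prediction was right. We give a self-contained proof in two short steps. The first computes the mean and second moment of a random vector with at most one nonzero coordinate. The second telescopes one squared distance. The proof gives the original bound for all admissible parameters, with smaller coefficients. In particular, it removes a term of order $\gamma^{-2}$, where $\gamma$ is the exploration rate. As a result, a tuned RCNBF exceeds the hinge loss of a comparator by $O(T^{2/3})$ expected mistakes in $T$ trials, however large that loss is.
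\end{abstract}

\section{Introduction}
In many uses of multiclass classification, such as recommendation, the learner never sees the correct label and only hears whether its own guess was right. Kakade, Shalev-Shwartz and Tewari \cite{kakade} adapted the multiclass Perceptron \cite{duda,crammer} to this bandit feedback. Their Banditron exceeds the hinge loss of a comparator $W^*$ by $O(T^{2/3})$ expected mistakes. The later algorithms SOBA \cite{soba} and Gaptron \cite{gaptron} reach $\tilde O(\sqrt T)$ with other update rules and surrogate losses. These results all require truthful feedback.

Agarwal and Manwani \cite{am} allowed the feedback bit to be flipped at random. Their algorithm, RCNBF, debiases the bit in the manner of Natarajan et al.\ \cite{natarajan} and passes it to Banditron. Their main theorem bounds its expected number of mistakes. The proof starts with two unbiasedness lemmas and a second-moment lemma built on a list of eight cases. It then bounds the correlation of the final weights with $W^*$ from below and their norm from above. The Cauchy--Schwarz and Jensen inequalities join the two estimates, which leaves a quadratic inequality to solve. This two-sided scheme comes from \cite{kakade} and is also used for Banditron in the survey \cite{bubeck}. Batra and Manwani \cite{batra} give a bound of the same shape for another feedback model. We know of no other proof for RCNBF.

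In this paper, we avoid both the list of cases and the two-sided scheme. The cases record which of the true, greedy and sampled labels coincide, and which bit was received. They disappear if we first take the moments of the estimated label and only afterwards subtract the greedy label. The noise then enters through two Bernoulli variances. For the rest, we follow the squared distance from the weights to $\lambda W^*$. One explicit value of $\lambda$ gives the bound directly.

The tools are classical, and our contribution is their use for this theorem. The second moment of an importance-weighted vector is a standard bandit calculation \cite{auer,bubeck}. The distance to a rescaled comparator appears in the Perceptron convergence proof in \cite{duda}, and it is the potential of online gradient descent \cite{zinkevich}, which also underlies Gaptron. Choosing the scale only in the analysis is a known device for the Perceptron \cite{shalev,orabona}. We use the hinge loss and pay for exploration exactly as in \cite{kakade}.

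\paragraph{Key Contributions:}
\begin{enumerate}
\item We prove the mistake bound of \cite[Theorem~4]{am} in full, in about a page and without invoking any earlier result (Appendices~\ref{app:lemma} and~\ref{app:theorem}).
\item The same proof gives a sharper bound. When the comparator's loss is linear in $T$, the guarantee on the excess mistakes improves from order $T^{3/4}$ to order $T^{2/3}$.
\end{enumerate}

\section{Multiclass Classification}
Let $K\ge2$ and $[K]=\{1,\dots,K\}$, and let $\e_1,\dots,\e_K$ be the standard basis of $\mathbb{R}^K$. We write $\I[\cdot]$ for an indicator, $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. A matrix $W\in\mathbb{R}^{K\times d}$ assigns the score vector $W\x$ to an instance $\x\in\mathbb{R}^d$. Its hinge loss on an example $(\x,y)$ is
\begin{equation}\label{eq:hinge}
L_H(W,(\x,y))=\max_{j\ne y}\,\big[1-(W\x)_y+(W\x)_j\big]_+
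=\max_{j\in[K]}\big\{\I[j\ne y]-(\e_y-\e_j)\cdot W\x\big\}.
\end{equation}
The two forms agree because the term $j=y$ is zero. Throughout, $(\x^1,y^1),\dots,(\x^T,y^T)$ is an arbitrary fixed sequence in $\mathbb{R}^d\times[K]$.

\subsection*{Full Information Case}
At trial $t$ the learner holds a matrix $W^t$, starting from $W^1=0$. Its greedy label and the indicator of a greedy mistake are
\[
\hat y^t=\arg\max_{j\in[K]}\,(W^t\x^t)_j,\qquad m^t=\I[\hat y^t\ne y^t],
\]
with ties broken by any fixed rule. The Perceptron sees $y^t$ and adds $(\e_{y^t}-\e_{\hat y^t})(\x^t)^\top$ to $W^t$.

\subsection*{Bandit Feedback Case}
Given an exploration rate $\gamma$, Banditron predicts a label $\tilde y^t$ drawn from
\begin{equation}\label{eq:P}
P^t(r)=(1-\gamma)\,\I[r=\hat y^t]+\gamma/K,\qquad r\in[K].
\end{equation}
It sees only $f^t=\I[\tilde y^t=y^t]$, and it uses $f^t\e_{\tilde y^t}/P^t(\tilde y^t)$ in place of $\e_{y^t}$ in the Perceptron update. The number of mistakes is $M=\sum_{t=1}^T\I[\tilde y^t\ne y^t]$.

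\section{Learning Under Noisy Bandit Feedback}
In the model of \cite{am}, the learner sees a corrupted bit $f^t_\rho$ instead of $f^t$. Conditionally on the earlier trials and on $\tilde y^t$, a true bit $0$ is flipped with probability $\rho_0$, and a true bit $1$ with probability $\rho_1$. These rates are inputs to the algorithm, and $\beta=1-\rho_0-\rho_1$ is positive.

\subsection*{The RCNBF Algorithm}
Algorithm~\ref{alg} is RCNBF in vector notation. The estimator $h$ of \cite{am} has the values $h(0)=-\rho_0/\beta$ and $h(1)=(1-\rho_0)/\beta$, so it is the affine map
\[
h(f_\rho)=(f_\rho-\rho_0)/\beta .
\]
The update matrix called $H^t$ in \cite{am} is $\g^t(\x^t)^\top$.

\begin{algorithm}[ht]
\caption{RCNBF (Agarwal and Manwani \cite{am})}\label{alg}
\textbf{Input}: $\gamma\in(0,1/2)$ and $\rho_0,\rho_1\ge0$ with $\rho_0+\rho_1<1$\\
\textbf{Initialize}: $W^1=0$
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
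\STATE Observe $\x^t$ and compute the greedy label $\hat y^t$.
\STATE Predict $\tilde y^t$ drawn from \eqref{eq:P}, and observe $f^t_\rho$.
\STATE Form the label estimate $\z^t=h(f_\rho^t)\,\e_{\tilde y^t}/P^t(\tilde y^t)$ and put $\g^t=\z^t-\e_{\hat y^t}$.
\STATE Set $W^{t+1}=W^t+\g^t(\x^t)^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection*{Mistake Bound Analysis}
Let $\E_t$ denote expectation conditional on the trials before $t$. These trials determine $W^t$, $\hat y^t$, $m^t$ and $P^t$. Define
\[
v_i=\frac{\rho_i(1-\rho_i)}{\beta^2}\quad(i=0,1),\qquad
a=2+\frac{(1+v_1)K}{\gamma},\qquad
b=\frac{\gamma+v_1}{1-\gamma}+\frac{v_0K^2}{\gamma}.
\]
The analysis needs one lemma. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem}
At every trial, $\E_t[\g^t]=\e_{y^t}-\e_{\hat y^t}$ and $\E_t\norm{\g^t}^2\le a\,m^t+b$.
\end{lemma}

Thus RCNBF takes a Perceptron step on average. Expanding $\norm{W^{t+1}-\lambda W^*}_F^2$ and summing over the trials then gives the main result.

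\begin{theorem}[Mistake Bound]\label{thm}
Suppose $\norm{\x^t}\le1$ for all $t$. For any $W^*\in\mathbb{R}^{K\times d}$, put $D=\norm{W^*}_F^2$ and $R_H=\sum_{t=1}^TL_H(W^*,(\x^t,y^t))$. Then, in expectation over the sampled labels and the noise, RCNBF satisfies
\begin{equation}\label{eq:new}
\E[M]\le R_H+aD+\sqrt{aDR_H+bDT}+\gamma T .
\end{equation}
In particular,
\begin{equation}\label{eq:old}
\E[M]\le R_H+\sqrt{A_1DR_H}+2\max\big\{A_1D,\sqrt{A_2DT}\big\}+\gamma T,
\end{equation}
where
\begin{align*}
A_1&=\frac{2K}{\gamma}+\frac{2\rho_0(1-\rho_0)K}{\beta\gamma}+\frac{K\rho_1}{\beta^2\gamma}+\frac{\rho_0(1-\rho_0)K^2}{\beta^2\gamma^2},\\
A_2&=2\gamma+\frac{\rho_1}{\beta^2(1-\gamma)}+\frac{\rho_0(1-\rho_0)K^2}{\beta^2\gamma}.
\end{align*}
\end{theorem}

The main theorem of \cite{am} is \eqref{eq:old} with $3$ in place of the factor $2$ before the maximum, under the same hypotheses. We next tune $\gamma$ in the noise regimes considered there, keeping the dependence on $R_H$ explicit. Each corollary assumes that the stated $\gamma$ lies in $(0,1/2)$.

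\begin{corollary}[Zero or Vanishing Noise Case]\label{cor:low}
If $\rho_0\le c\sqrt{D/T}$ for some $c\ge0$, and $\gamma=\sqrt{D/(\beta^2T)}$, then
\[
\E[M]\le\tfrac32R_H+\big(3K+1+\sqrt{2+cK^2}\big)\sqrt{DT}/\beta .
\]
\end{corollary}

\begin{corollary}[Arbitrary Noise Case]\label{cor:any}
If $\gamma=\big(K^2D/(\beta^2T)\big)^{1/3}$, then
\[
\E[M]\le R_H+3\,(K^2D)^{1/3}\,(T/\beta)^{2/3}.
\]
\end{corollary}

Corollary~\ref{cor:low} covers the regimes called ``zero noise'' and ``high noise'' in \cite{am}, and it does not need $\rho_1$ to be small. Corollary~\ref{cor:any} relies on $a$ having no term in $\gamma^{-2}$. To see this, fix $K$, $D>0$ and noise rates with $\rho_0>0$, and let $R_H$ be of order $T$. Then $\sqrt{A_1DR_H}+\gamma T$ is at least of order $\sqrt T/\gamma+\gamma T\ge2T^{3/4}$. So no tuning of \eqref{eq:old} gives an excess of order $T^{2/3}$.

\section{Conclusion and Future Work}
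The mistake bound for RCNBF follows from one moment calculation and one telescoping sum. The argument uses only the conditional mean and variance of the corrected feedback. Hence \eqref{eq:new} also holds for any other conditionally unbiased estimate of $f^t$ whose conditional variance is at most $v_{f^t}$. Like the original theorem, ours assumes known noise rates. Agarwal and Manwani also propose a variant that estimates them. Its updates may be biased, and we leave its analysis open.

\begin{thebibliography}{99}
\bibitem{am} M.~Agarwal and N.~Manwani. Learning multiclass classifier under noisy bandit feedback. arXiv:2006.03545, 2020.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem{batra} G.~Batra and N.~Manwani. Multiclass classification using dilute bandit feedback. arXiv:2105.08093, 2021.
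\bibitem{soba} A.~Beygelzimer, F.~Orabona, and C.~Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. In \emph{ICML}, 2017. arXiv:1702.07958.
\bibitem{bubeck} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1), 2012. arXiv:1204.5721.
\bibitem{crammer} K.~Crammer and Y.~Singer. Ultraconservative online algorithms for multiclass problems. \emph{Journal of Machine Learning Research}, 3:951--991, 2003.
\bibitem{duda} R.~O. Duda and P.~E. Hart. \emph{Pattern Classification and Scene Analysis}. Wiley, 1973.
\bibitem{kakade} S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari. Efficient bandit algorithms for online multiclass prediction. In \emph{ICML}, pages 440--447, 2008.
\bibitem{natarajan} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{NIPS}, 2013.
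\bibitem{orabona} F.~Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213.
\bibitem{shalev} S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning}, 4(2), 2012.
\bibitem{gaptron} D.~van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In \emph{NeurIPS}, 2020. arXiv:2007.12618.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lemma}
We drop the superscript $t$. Given the past and $\tilde y=r$, the true bit $f=\I[r=y]$ is fixed, and $f_\rho$ is Bernoulli with mean $\rho_0+\beta f$ and variance $\rho_f(1-\rho_f)$. So $h(f_\rho)=(f_\rho-\rho_0)/\beta$ has mean $f$ and second moment $f+v_f$. Averaging over $r$ with weights $P(r)$ gives
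\[
\E_t[\z]=\e_y,\qquad
\E_t\norm{\z}^2=\frac{1+v_1}{P(y)}+\sum_{r\ne y}\frac{v_0}{P(r)} .
\]
The first identity gives the mean of $\g=\z-\e_{\hat y}$. Every label has probability at least $\gamma/K$, and $P(y)\ge1-\gamma$ when $m=0$. Since $\E_t[\z]\cdot\e_{\hat y}=1-m$, we obtain
\[
\E_t\norm{\g}^2=\E_t\norm{\z}^2+2m-1
\le(1+v_1)\Big(\frac{Km}{\gamma}+\frac1{1-\gamma}\Big)+\frac{v_0K^2}{\gamma}+2m-1=am+b. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm}}\label{app:theorem}
If $D=0$ then $R_H=T\ge M$, so assume $D>0$. Define the constants
\[
s=\sqrt{(aR_H+bT)/D},\qquad \lambda=a+s,
\]
and write $V^t=W^t-\lambda W^*$ and $\ell^t=L_H(W^*,(\x^t,y^t))$. The greedy choice of $\hat y^t$, and \eqref{eq:hinge} with $j=\hat y^t$, give respectively
\[
(\e_{y^t}-\e_{\hat y^t})\cdot W^t\x^t\le0,\qquad
(\e_{y^t}-\e_{\hat y^t})\cdot W^*\x^t\ge m^t-\ell^t .
\]
As $V^{t+1}=V^t+\g^t(\x^t)^\top$ and $\norm{\x^t}\le1$, Lemma~\ref{lem} yields
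\begin{align*}
\E_t\norm{V^{t+1}}_F^2-\norm{V^t}_F^2
&=2\,\E_t[\g^t]\cdot V^t\x^t+\norm{\x^t}^2\,\E_t\norm{\g^t}^2\\
&\le-2\lambda(m^t-\ell^t)+am^t+b\\
&=-(\lambda+s)(m^t-\ell^t)+a\ell^t+b,
\end{align*}
where the last line uses $2\lambda-a=\lambda+s$. Take expectations and sum over $t$. The left side telescopes to at least $-\norm{V^1}_F^2=-\lambda^2D$, and $\sum_t(a\ell^t+b)=s^2D$. Because $s\le\lambda$, it follows that
\[
(\lambda+s)\Big(\sum_{t=1}^T\E[m^t]-R_H\Big)\le(\lambda^2+s^2)D\le(\lambda+s)\,\lambda D .
\]
Hence $\sum_t\E[m^t]\le R_H+\lambda D$. A mistake at trial $t$ requires $m^t=1$ or $\tilde y^t\ne\hat y^t$, and the latter has probability at most $\gamma$. So $\E[M]\le R_H+\lambda D+\gamma T$, which is \eqref{eq:new}.

Finally, $2\le K/\gamma$, $v_1\le\rho_1/\beta^2$ and $\gamma/(1-\gamma)\le2\gamma$ give $a\le A_1$ and $b\le A_2$ term by term. Then \eqref{eq:old} follows from $\sqrt{p+q}\le\sqrt p+\sqrt q$. \hfill$\square$

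\subsubsection{Proof of Corollary~\ref{cor:low}}
Since $\beta\le1-\rho_1$, we have $\beta^2(1+v_1)\le(1-\rho_1)^2+\rho_1(1-\rho_1)\le1$. Thus, for all admissible parameters,
\begin{equation}\label{eq:ab}
a\le\frac{2K}{\beta^2\gamma},\qquad
b\le\frac1{\beta^2}\Big(2+\frac{\rho_0(1-\rho_0)K^2}{\gamma}\Big).
\end{equation}
Under the hypotheses of the corollary, $D/\beta^2=\gamma^2T$ and $\rho_0/\gamma\le c\beta\le c$. So $aD\le2K\gamma T$ and $bDT\le(2+cK^2)(\gamma T)^2$. Using $\sqrt{aDR_H}\le(aD+R_H)/2$ in \eqref{eq:new}, we get
\[
\E[M]\le\tfrac32R_H+\tfrac32aD+\sqrt{bDT}+\gamma T
\le\tfrac32R_H+\big(3K+\sqrt{2+cK^2}+1\big)\gamma T .
\]
This is the claim, as $\gamma T=\sqrt{DT}/\beta$. \hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:any}}
We may assume $R_H\le T$, since $M\le T$. We have $K\ge2$, $\gamma<1/2$ and $\rho_0(1-\rho_0)\le1/4$, so \eqref{eq:ab} shows that $aD$ and $bD$ are both at most $K^2D/(\beta^2\gamma)=\gamma^2T$. Then \eqref{eq:new} gives
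\[
\E[M]\le R_H+\gamma^2T+\sqrt2\,\gamma T+\gamma T\le R_H+3\gamma T. \tag*{$\square$}
\]

\end{document}
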